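\documentclass[aps,pre,onecolumn]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\fin}{\text{f}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal work for sorting a Brownian mixture to high purity in a prescribed time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ species of non-interacting overdamped Brownian particles that differ only in their mobilities $\mu_i$. They move in a periodic box of dimension at least two, under one common potential of unrestricted shape. We solve two optimisation problems for bounded densities whose local proportions are bounded away from zero. First, when time is unlimited, the least work that connects two such states to arbitrary accuracy is the largest increment of a family of generalised free energies, defined by one matrix inequality. Second, we find the least work that delivers every species to its own bin within a time $t_{\fin}$ and with error $\epsilon$, to leading order as $\epsilon\to0$ and uniformly in $t_{\fin}$. Each particle costs the larger, rather than the sum, of two terms. One is the friction loss along the shortest path to its bin. The other is $k_BT\ln(1/\epsilon)\max_{j\neq i}4\mu_i\mu_j/(\mu_i-\mu_j)^2$. Beyond a critical time, slower operation therefore saves nothing at this order.
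\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Driving a small system between two states in a finite time takes more work than the difference of their free energies. For a single species of overdamped particles, the least possible excess is well understood. Optimal protocols are known for harmonic traps~\cite{schmiedl}, and fast transitions between equilibrium states have been realised with optical tweezers~\cite{martinez}. When the potential is unrestricted, the excess is an optimal transport cost, inversely proportional to the operating time~\cite{aurell1,aurell2}.

Restrictions on the control change this picture. Plata, Gu\'ery-Odelin, Trizac and Prados~\cite{plata} showed that bounds on the stiffness of a trap make some states inaccessible and divide the others into phases. They closed by proposing to extend such ideas to optimal devices that sort particles within a given time, a central task of microfluidics~\cite{sajeesh}. Sorting involves a restriction of another kind, because a single field has to steer several populations.

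Here we study species that feel the same potential and differ only in mobility. They have the same equilibrium distribution in every potential, so that no quasi-static process separates them. We ask how much work is needed when all time-dependent potentials are allowed.

The closest earlier results come from separation science. The theory of isotope cascades measures the effort of separating two close species by Dirac's value function~\cite{cohen}, and Onsager considered the dissipation that diffusive separation requires~\cite{onsager}. Extensions to several components~\cite{garza} and to finite throughput~\cite{sukin} concern particular classes of cascades. For a uniform field, Giddings related the resolution to the drop of potential energy~\cite{giddings}. In stochastic thermodynamics, model sorting devices have been analysed~\cite{sandford}, and Kolchinsky and Wolpert~\cite{kolchinsky} obtained work bounds, not always attainable, for protocols with symmetry, modularity or coarse-graining constraints. None of these works determines the optimum over all potentials for a general mixture, or for a prescribed time.

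We obtain two results. Both concern non-interacting particles in a periodic box of dimension $d\geq2$, and bounded states with local proportions bounded away from zero. Theorem~\ref{th:laws} gives a complete set of second laws for any number of species: together, they determine the minimum work in unlimited time. Theorem~\ref{th:sort} solves the sorting problem in a prescribed time $t_{\fin}$, to leading order at small error $\epsilon$. In units of $k_BT$, a particle of species $i$ that starts at distance $L$ from its bin costs
\begin{equation}\label{eq:price}
\max\left\{\frac{\ln(1/\epsilon)}{\delta_i^2},\,\frac{L^2}{\mu_it_{\fin}}\right\},
\qquad
\delta_i^2=\min_{j\neq i}\delta_{ij}^2,
\qquad
\delta_{ij}^2=\frac{(\mu_i-\mu_j)^2}{4\mu_i\mu_j}.
\end{equation}
A maximum appears because the friction that carries a particle also serves to identify it.

Several ideas are borrowed. Constructing thermodynamic potentials by the Hahn--Banach theorem is due to Feinberg and Lavine~\cite{feinberg}, and we remove catalysts as in the cancellation law of Lieb and Yngvason~\cite{lieb}. Families of second laws are familiar from resource theories~\cite{brandao}. Our lower bound on sorting is a relative of the inequalities that bound a response to rescaled dynamics by the dissipation~\cite{dechant,koyuk}. The sorting protocol makes a cheap guess, verifies it and reprocesses the rejects, as in sequential testing and feedback coding~\cite{wald,yamamoto}.

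Section~\ref{sec:problem} formulates the control problem and states the theorems. Unbounded time is treated in Sec.~\ref{sec:unbounded} and bounded time in Sec.~\ref{sec:bounded}. Section~\ref{sec:phases} describes the resulting phases and some properties of the optimal work, and Sec.~\ref{sec:conclusions} concludes. The appendices contain the proofs of three technical lemmas.

\section{The control problem}\label{sec:problem}

\subsection{Statement}

The particles move in $\Omega=(\mathbb{R}/\mathbb{Z})^d$, and the unit of energy is $k_BT$. There are $N\geq2$ species, with distinct mobilities $\mu_i>0$. Their densities obey
\begin{equation}\label{eq:FP}
\partial_t\rho_i=\mu_i\nabla\cdot(\nabla\rho_i+\rho_i\nabla V).
\end{equation}
A \emph{protocol} is a potential $V(x,t)$ that is smooth apart from finitely many jumps in time, and vanishes before and after the process. Writing $|a|_1=\sum_ia_i$ for a vector of densities, the mean work is
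\begin{equation}\label{eq:work}
W=\int dt\int_\Omega dx\,|\rho|_1\,\partial_tV ,
\end{equation}
where a jump from $V^-$ to $V^+$ contributes $\int|\rho|_1(V^+-V^-)$.

A \emph{state} is a bounded measurable map $\rho:\Omega\to[0,\infty)^N$ with positive masses $m_i=\int\rho_i$. It is \emph{regular} if $\rho_i\geq c|\rho|_1$ for all $i$ and some $c>0$. A regular state may leave part of the box empty.

In the first problem the duration is free. For two states with the same masses, let
\begin{equation}
W_\infty(\rho,\rho')=\lim_{\eta\to0^+}\inf\left\{W:\ \rho(0)=\rho,\ \|\rho(t_{\fin})-\rho'\|_{L^1}\leq\eta,\ t_{\fin}>0\right\}.
\end{equation}
The usual free energy density is $\phi_0(a)=\sum_ia_i\ln a_i$. Let $\calF$ be the set of functions $\Phi=\phi_0+G$ on $(0,\infty)^N$, with $G$ smooth and homogeneous of degree one, whose second derivatives $\Phi_{ij}$ satisfy
\begin{equation}\label{eq:matrix}
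\sum_{i,j}\mu_i\,\xi_i\,\Phi_{ij}(a)\,\xi_j\geq0
\qquad\text{for all $a$ and all $\xi\in\mathbb{R}^N$.}
\end{equation}
We set $\Phi(0)=0$. Note that $\phi_0\in\calF$.

\begin{theorem}\label{th:laws}
Let $d\geq2$, and let $\rho,\rho'$ be regular states with the same masses. Then
\begin{equation}\label{eq:duality}
W_\infty(\rho,\rho')=\sup_{\Phi\in\calF}\int_\Omega dx\,\left[\Phi(\rho')-\Phi(\rho)\right]<\infty .
\end{equation}
\end{theorem}

In the second problem we are given \emph{bins} $B_1,\dots,B_N$, which are non-empty open sets with disjoint closures. A protocol sorts with error $\epsilon$ if, for every $i$, the final mass of species $i$ outside $B_i$ is at most $\epsilon m_i$. Let $W^*(\epsilon,t_{\fin})$ be the infimum of the work over such protocols of duration at most $t_{\fin}$.

\begin{theorem}\label{th:sort}
Let $d\geq2$, and fix the mobilities, the bins and a regular initial state $\rho$. As $\epsilon\to0$,
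\begin{equation}\label{eq:main}
W^*(\epsilon,t_{\fin})=[1+o(1)]\sum_{i=1}^N\int_\Omega dx\,\rho_i(x)\,
\max\left\{\frac{\ln(1/\epsilon)}{\delta_i^2},\,\frac{\dist(x,B_i)^2}{\mu_it_{\fin}}\right\},
\end{equation}
uniformly in $t_{\fin}\in(0,\infty]$.
\end{theorem}

\subsection{Strokes}

For a fixed protocol, the evolution is a contraction in $L^1$ and the work is a bounded linear functional of the initial state. Approximate operations can therefore be chained: one fixes the last of them first, and then makes each earlier one accurate enough. In particular, $W_\infty$ obeys the triangle inequality. By its definition, it is also lower semicontinuous in $\rho'$.

Our protocols are assembled from one idealised operation. Divide $\Omega$, up to a null set, into finitely many disjoint connected open sets with Lipschitz boundaries, called \emph{containers}. In a \emph{stroke}, a bounded measurable potential $U(x)$ is switched on, the particles evolve for a time $t$ with reflecting walls around each container, and $U$ is switched off. The work of the stroke is
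\begin{equation}\label{eq:stroke}
\int_\Omega dx\,U\,\bigl(|\rho(0)|_1-|\rho(t)|_1\bigr).
\end{equation}
By the maximum principle for $\rho_ie^U$, a stroke multiplies $\|\rho_i\|_\infty$ by at most $e^{\sup U-\inf U}$. Appendix~\ref{app:walls} shows that the walls can be replaced by smooth barriers at no cost.

\begin{lemma}\label{le:walls}
Given a state, a finite sequence of strokes and $\eta>0$, there is a protocol of the same duration whose final state is within $\eta$ in $L^1$ of that of the strokes, and whose work exceeds theirs by at most $\eta$.
\end{lemma}

\section{Unbounded time}\label{sec:unbounded}

\subsection{A family of second laws}

Let $\Phi\in\calF$. Homogeneity of $G$ gives
\begin{equation}\label{eq:homog}
\Phi(\lambda a)=\lambda\Phi(a)+\lambda|a|_1\ln\lambda,
\qquad
\sum_j\Phi_{ij}(a)\,a_j=1 .
\end{equation}
Inserting an eigenvector of the Hessian in \eqref{eq:matrix} shows that $\Phi$ is convex. It is thus bounded below on the simplex $|a|_1=1$, and
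\begin{equation}\label{eq:below}
\Phi(a)\geq|a|_1\ln|a|_1-C|a|_1 .
\end{equation}

Suppose first that the initial densities are bounded away from zero. They remain so, and they are smooth in space for $t>0$. Put $\xi_i=\nabla\rho_i+\rho_i\nabla V$. By \eqref{eq:homog}, $\nabla[\partial_i\Phi(\rho)+V]=\sum_j\Phi_{ij}\xi_j$. An integration by parts in \eqref{eq:FP} then yields
\begin{equation}
\frac{d}{dt}\int\left[\Phi(\rho)+V|\rho|_1\right]
=\int|\rho|_1\partial_tV-\int\sum_{i,j}\mu_i\Phi_{ij}\,\xi_i\cdot\xi_j .
\end{equation}
The last integrand is non-negative, by \eqref{eq:matrix} applied to each spatial component. Hence
\begin{equation}\label{eq:second-law}
W\geq\int\Phi(\rho(t_{\fin}))-\int\Phi(\rho(0)).
\end{equation}

For a general regular initial state, add a constant $\eta$ to every density and let $\eta\to0$. The work converges. The initial integral converges because $\Phi$ is continuous on the closed cone $\{a_i\geq c|a|_1\text{ for all }i\}$. Fatou's lemma applies to the final integral, so \eqref{eq:second-law} persists.

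Finally, \eqref{eq:below} shows that $\Phi$ is bounded below and lower semicontinuous at the origin. Applying Fatou's lemma to final states that converge to $\rho'$ proves the inequality ``$\geq$'' in \eqref{eq:duality}.

\subsection{Elementary moves}

For the converse we reduce the dynamics to three operations on homogeneous samples. An \emph{inventory} is a finitely supported positive measure $\nu=\sum_kv_k[a^k]$ on $(0,\infty)^N$. Here $[a]$ is the unit mass at $a$, and $v[a]$ stands for a volume $v$ filled with the densities $a$. The \emph{content} of $\nu$ is the vector $\int a\,d\nu$. A \emph{move} replaces part of an inventory in one of the following ways.
\begin{enumerate}
\item Compression or expansion, with cost $v|a|_1\ln\lambda$:
\[
v[a]\longrightarrow(v/\lambda)[\lambda a],\qquad\lambda>0.
\]
\item Mixing, with no cost:
\[
v[a]+v'[b]\longrightarrow(v+v')\left[\frac{va+v'b}{v+v'}\right].
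\]
\item Leakage between two equal vessels, with no cost:
\[
v[a+\xi]+v[a-\xi]\longrightarrow v[a+\xi']+v[a-\xi'],\qquad\xi_i'=e^{-\mu_is}\xi_i,\quad s>0.
\]
\end{enumerate}
A regular state that is constant on the cells of a cubic grid has an inventory, obtained by listing its non-empty cells. The next lemma is proved in Appendix~\ref{app:moves}.

\begin{lemma}\label{le:moves}
Let $d\geq2$. If a finite sequence of moves leads from the inventory of one such state to that of another, then $W_\infty$ between the two states is at most the total cost of the moves.
\end{lemma}

\begin{lemma}\label{le:connect}
Any two inventories with the same content are connected by a finite sequence of moves.
\end{lemma}

\begin{proof}
Let $m$ be the content, and mix everything into one sample $v[a]$. By compression and expansion, turn it into $\frac v2[\frac32a]+\frac v2[\frac12a]$, and let it leak with $s=1$. The first vessel now holds a fraction $q_i=\frac12+\frac14e^{-\mu_i}$ of species $i$. The numbers $q_i$ are distinct.

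Repeat this operation on every product, for $n$ generations. Mix the $2^n$ products into $N$ samples, according to which $q_i$ is nearest to the frequency of ``first vessel'' in their history. By the law of large numbers, the contents $b^1,\dots,b^N$ of these samples tend to the pure vectors $m_1e_1,\dots,m_Ne_N$.

For large $n$ the $b^i$ are thus a basis, and each target sample has content $\sum_ix_{ki}b^i$ with all $x_{ki}>0$. Since $\sum_ib^i=m$, linear independence gives $\sum_kx_{ki}=1$. The target is obtained by mixing these portions and adjusting the volumes.
\end{proof}

\subsection{Completeness of the second laws}

Let $E$ be the vector space of finitely supported signed measures $\sigma$ on $(0,\infty)^N$ with $\int a\,d\sigma=0$. Define $w(\sigma)$ as the infimum of the cost of going from $\chi$ to $\chi+\sigma$, over all inventories $\chi$ and all sequences of moves. Lemma~\ref{le:connect} gives $w<\infty$. No move raises $\int\phi_0\,d\nu$ by more than its cost, so $w(\sigma)\geq\int\phi_0\,d\sigma$. Sequences can be run side by side, and their volumes can be rescaled. Hence $w$ is a finite sublinear functional on $E$.

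The auxiliary inventory acts as a catalyst, and it can be dispensed with. Let $\nu,\nu'$ have the same content, and let $w_0>w(\nu'-\nu)$. For some $\chi$, there is a sequence from $\chi+\nu$ to $\chi+\nu'$ with cost at most $w_0$. By adding a spectator to $\chi$, we may assume that its content is $J$ times that of $\nu$. Put $\theta=1/(J+n)$ and start from $\nu$ alone. Convert $\theta J\nu$ into $\theta\chi$ by Lemma~\ref{le:connect}. Run the sequence $n$ times with volumes scaled by $\theta$, and then convert $\theta\chi$ into $\theta J\nu'$. We reach $\nu'$ with cost at most $n\theta w_0+O(\theta)$, which tends to $w_0$ as $n\to\infty$.

By the Hahn--Banach theorem, there is a linear functional on $E$ that is dominated by $w$ and equals $w$ at $\nu'-\nu$. Extend it linearly to all finitely supported measures, and write it as $\sigma\mapsto\int\Phi\,d\sigma$. No move raises $\int\Phi\,d\nu$ by more than its cost. Move 1, used in both directions, gives the first identity in \eqref{eq:homog}. Move 2 shows that $\Phi$ is convex, hence continuous. Move 3 gives
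\begin{equation}\label{eq:leak}
\Phi(a+\xi')+\Phi(a-\xi')\leq\Phi(a+\xi)+\Phi(a-\xi).
\end{equation}

Replace $\Phi(a)$ by the average of $\Phi(\zeta_1a_1,\dots,\zeta_Na_N)$ over independent variables $\zeta_i$ of mean one, with smooth densities supported near one. The new function is smooth and approximates $\Phi$ locally uniformly. It still satisfies \eqref{eq:leak} and, because the means are one, \eqref{eq:homog}. Expanding \eqref{eq:leak} to second order in $\xi$ and then differentiating at $s=0$ gives \eqref{eq:matrix}. Therefore
\begin{equation}\label{eq:discrete}
w(\nu'-\nu)\leq\sup_{\Phi\in\calF}\int\Phi\,d(\nu'-\nu).
\end{equation}

Now let $\bar\rho,\bar\rho'$ be the averages of $\rho,\rho'$ over the cells of a dyadic grid. A long stroke with $U=0$ and the cells as containers brings $\rho$ arbitrarily close to $\bar\rho$ with no work. Lemmas~\ref{le:walls} and \ref{le:moves} and Eq.~\eqref{eq:discrete} imply
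\begin{equation}\label{eq:grid}
W_\infty(\rho,\bar\rho')\leq\sup_{\Phi\in\calF}\int\left[\Phi(\bar\rho')-\Phi(\bar\rho)\right].
\end{equation}

To refine the grid we need an estimate that is uniform in $\Phi$. For $k=1,\dots,N$, take $\xi_i=a_i/(\mu_i+k)$, so that $\mu_i\xi_i=a_i-k\xi_i$. Equations~\eqref{eq:matrix} and \eqref{eq:homog} give
\begin{equation}
0\leq k\sum_{i,j}\xi_i\Phi_{ij}\xi_j\leq|\xi|_1 .
\end{equation}
These $N$ vectors are a basis, because the Cauchy matrix $1/(\mu_i+k)$ is invertible. The Hessians, being positive semidefinite, are therefore bounded on compact sets uniformly in $\Phi\in\calF$.

Subtracting a linear function from $\Phi$ does not change the integrals in \eqref{eq:duality} and \eqref{eq:grid}. We may thus assume $\nabla\Phi(1,\dots,1)=0$, and then $\Phi(1,\dots,1)=-N$ by \eqref{eq:homog}. By the Hessian bound and \eqref{eq:homog}, the normalised functions are uniformly bounded and equicontinuous on bounded subsets of the cone $\{a_i\geq c|a|_1\}$. Hence the right-hand side of \eqref{eq:duality} is finite, and it is the limit of that of \eqref{eq:grid}. Lower semicontinuity of $W_\infty$ completes the proof of Theorem~\ref{th:laws}.

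\section{Bounded time}\label{sec:bounded}

We now prove Theorem~\ref{th:sort}. Throughout this section, $\Lambda=\ln(1/\epsilon)$.

\subsection{Lower bound}

For $i\neq j$, consider
\begin{equation}\label{eq:pairPhi}
\Phi(a)=\phi_0(a)+\delta_{ij}^{-2}\,a_i\ln\frac{a_i}{a_j}.
\end{equation}
With $\xi_k=a_kF_k$, the left-hand side of \eqref{eq:matrix} equals
\begin{equation}
\sum_k\mu_ka_kF_k^2+\frac{a_i}{\delta_{ij}^2}(\mu_iF_i-\mu_jF_j)(F_i-F_j)
=\sum_{k\neq i}\mu_ka_kF_k^2+\frac{\mu_ja_i}{\delta_{ij}^2}\left(F_j-\frac{\mu_i+\mu_j}{2\mu_j}F_i\right)^2 .
\end{equation}
Thus $\Phi\in\calF$. The symmetrised form $(a_i-a_j)\ln(a_i/a_j)$ of the added term is Dirac's value function~\cite{cohen}.

Fix a protocol and a bounded probability density $p$. Let $p_k$ be the final density of a particle of species $k$ started from $p$, and $W_k[p]$ the work done on it. Apply \eqref{eq:second-law} and \eqref{eq:pairPhi} to the state with $\rho_i=p$ and $\rho_k=\eta p$ for $k\neq i$. The terms in $\ln\eta$ cancel. Letting $\eta\to0$, and using $\int p_i\ln p_i\geq0$ in a box of unit volume, we get
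\begin{equation}\label{eq:pair}
W_i[p]\geq\frac{1}{\delta_{ij}^2}\int p_i\ln\frac{p_i}{p_j}-\int p\ln p .
\end{equation}

We also use the known transport bound for one species~\cite{aurell2,benamou}. It states that the work exceeds the free energy difference by at least $\mathcal{W}_2(p,p_i)^2/(\mu_it_{\fin})$. Here $\mathcal{W}_2^2$ is the least mean squared distance over all couplings of the two densities. Thus
\begin{equation}\label{eq:transport}
W_i[p]\geq\frac{\mathcal{W}_2(p,p_i)^2}{\mu_it_{\fin}}-\int p\ln p .
\end{equation}

Since the work is linear in the initial state, we may choose the better of these bounds separately in each region. Fix a grid of side $\ell$ and a cell $Q$ of positive mass, and let $p$ be the normalised restriction of $\rho_i$ to $Q$. By regularity, $p\leq C\rho_k$ for all $k$, with $C$ depending on the grid. If the protocol sorts with error $\epsilon$, it follows that
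\begin{equation}
\int_{B_i}p_i\geq1-C'\epsilon,\qquad\int_{B_i}p_j\leq C'\epsilon\quad(j\neq i).
\end{equation}
Coarse-graining to $B_i$ and its complement shows that the relative entropy in \eqref{eq:pair} is at least $\Lambda-O(1)$. Moreover, $\mathcal{W}_2(p,p_i)^2\geq(1-C'\epsilon)\dist(Q,B_i)^2$. Hence
\begin{equation}
W_i[p]\geq(1-C'\epsilon)\max\left\{\frac{\Lambda}{\delta_i^2},\frac{\dist(Q,B_i)^2}{\mu_it_{\fin}}\right\}-O(1),
\end{equation}
with constants independent of the protocol and of $t_{\fin}$.

Multiply by $\int_Q\rho_i$ and sum over $Q$ and $i$. Replacing $\dist(Q,B_i)$ by $\dist(x,B_i)$ changes the sum by $O(\ell/t_{\fin})$. This is a relative error $O(\ell)$, because $\sum_i\int\rho_i\dist(x,B_i)^2>0$ by regularity and the disjointness of the closed bins. Letting $\epsilon\to0$ and then $\ell\to0$ proves the lower bound in \eqref{eq:main}, uniformly in $t_{\fin}$.

\subsection{The sorting protocol}

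The particles are first gathered into small bunches that are almost pure. Each bunch is then dragged to its bin in short steps. An impurity moves at the wrong speed, and after every step we remove whatever has fallen out of place. The removal relies on the following lemma, proved in Appendix~\ref{app:flush}.

\begin{lemma}\label{le:flush}
Let $d\geq2$, let $O$ be the complement of finitely many disjoint small closed balls, and let $Z$ be a ball with closure in $O$. There are a smooth function $\Psi$ on $\overline O$ and a constant $C$ such that, in the container $O$ with potential $M\Psi$ and for every $M>0$,
\begin{equation}\label{eq:flush}
\rho_i(x,t)\leq\|\rho_i(0)\|_\infty\left(e^{-\mu_iMt}+Ce^{-M}\right),\qquad x\in O\setminus Z .
\end{equation}
\end{lemma}

We begin with $t_{\fin}=\tau/\Lambda$ for a fixed $\tau\in(0,\infty)$. The sum in \eqref{eq:main} is then $\Lambda\,\omega(\tau)$, where
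\begin{equation}
\omega(\tau)=\sum_i\int\rho_i\max\left\{\delta_i^{-2},\frac{\dist(x,B_i)^2}{\mu_i\tau}\right\}.
\end{equation}
In the rescaled time $s=\Lambda t$, a particle of species $j$ in a potential $U=\Lambda u$ obeys
\begin{equation}\label{eq:SDE}
dX=-\mu_j\nabla u\,ds+\sqrt{2\mu_j/\Lambda}\,d\beta_s
\end{equation}
away from the walls, where $\beta$ is a standard Brownian motion. We call an event \emph{rare} if its probability is at most $e^{-c\Lambda}$ for some $c>0$ and all large $\Lambda$.

\emph{Geometry.} The following choices are made in order, and none depends on $\Lambda$. Take a small time $s_0$, and a grid of side $\ell$ with $\ell^2\ll s_0$. Let $x_Q$ be the centre of the cell $Q$, and $e$ a vector of length $\ell/(4\max_j\mu_j)$. The \emph{bunch} $\alpha=(Q,i)$ consists of the particles of species $i$ that start in $Q$.

Put $\tau'=\tau-3s_0$. For each bunch, choose a smooth path $\gamma_\alpha:[0,\tau']\to\Omega$ from $x_Q+\mu_ie$ to a point of $B_i$ with
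\begin{equation}\label{eq:action}
A_\alpha\equiv\frac1{\mu_i}\int_0^{\tau'}ds\,|\dot\gamma_\alpha|^2
>\max\left\{\delta_i^{-2},\frac{\dist(\gamma_\alpha(0),B_i)^2}{\mu_i\tau'}\right\},
\end{equation}
the excess being as small as we wish. A nearly shortest path will do, with a detour added if the first term is the larger.

Pick a point $z$ different from all the starting points. Perturb the paths one after another by terms $s\,v_\alpha$ with small constant $v_\alpha$. The values of $v_\alpha$ for which a path meets $z$, or meets an earlier path at the same time, lie on countably many curves. They can be avoided because $d\geq2$. There is then a small $R>0$ such that, at each time, the closed balls of radius $R$ around $z$ and around the points $\gamma_\alpha(s)$ are disjoint. The ball around $z$ is the \emph{waste} $Z$.

Finally, take $n$ large and then $r$ small. Let $\Delta s=\tau'/n$, and let $y_{\alpha k}=\gamma_\alpha(k\Delta s)-\gamma_\alpha((k-1)\Delta s)$. For $k=0,\dots,n$, the $k$th \emph{window} of the bunch $\alpha$ is the ball of radius $r_k=(k+2)r$ around $\gamma_\alpha(k\Delta s)$. The last windows lie, with their closures, in the correct bins.

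\emph{Focusing.} With the cells as containers, apply $u=b|x-x_Q|$ for a rescaled time $s_0$, where $b=\sqrt d\,\ell/(s_0\min_j\mu_j)$. The initial distance to $x_Q$ is at most $\sqrt d\,\ell/2$, and reflection on the convex cell can only reduce it. While it exceeds $r/2$, its drift is at most
\[
-\mu_jb+\frac{2\mu_j(d-1)}{\Lambda r}\leq-\frac34\mu_jb
\]
for large $\Lambda$. Unless the noise term oscillates by more than $r/2$, which is rare, the particle therefore ends within $r$ of $x_Q$.

\emph{Splitting.} In the same containers, apply $u=-e\cdot(x-x_Q)/s_0$ for a rescaled time $s_0$. Species $i$ is displaced by $\mu_ie$, up to noise. Except for a rare event, each particle is now in window $0$ of its own bunch. By \eqref{eq:stroke}, focusing and splitting cost $O(\Lambda\ell^2/s_0)$.

\emph{Flushing.} Flush number $k$ uses as containers the $k$th windows, where $U=0$, and their exterior $O$, where $U=M\Psi$ as in Lemma~\ref{le:flush}. It lasts $t=\Lambda^{-2}$. All earlier potentials are bounded by powers of $\Lambda$, so $\ln\|\rho_i\|_\infty$ is bounded above by such a power too. If $M$ is a sufficiently high power of $\Lambda$, Eq.~\eqref{eq:flush} shows that the mass left in $O\setminus Z$ is at most $e^{-2\Lambda}$. We perform flush $0$, and then drag $k$ followed by flush $k$, for $k=1,\dots,n$.

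\emph{Dragging.} Drag number $k$ lasts a rescaled time $\Delta s$. Its containers are the balls of radius $R$ around the points $\gamma_\alpha((k-1)\Delta s)$, the waste, and the rest of the box. In the ball of $\alpha=(Q,i)$, take $u$ linear with $-\nabla u=y_{\alpha k}/(\mu_i\Delta s)$. Elsewhere, take $u=0$.

For large $n$ and small $r$, this ball contains windows $k-1$ and $k$ of $\alpha$. A particle starting in window $k-1$ needs a noise displacement of at least $R/2$ to touch the wall. That has probability at most $Ce^{-cR^2\Lambda/\Delta s}$, which is below $e^{-2\Lambda}$ if $n$ and $\Lambda$ are large. Otherwise, a particle of species $j$ is displaced by
\begin{equation}\label{eq:step}
\frac{\mu_j}{\mu_i}\,y_{\alpha k}+\sqrt{\frac{2\mu_j\Delta s}{\Lambda}}\;\mathcal{N},
\end{equation}
where $\mathcal N$ is a standard Gaussian vector. The windows grow by $r$ at each step. Hence, except for a rare event, a particle is in the window of its own bunch at every flush.

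\emph{Recycling.} After the last flush, keep the final windows as closed containers with $U=0$. The complement of their closures is connected and meets every bin. Treat the waste as a single cell, and choose non-colliding paths in this complement that lead its $N$ bunches to their bins. Repeat the focusing, splitting and dragging with these paths, with new geometric parameters and with $\Lambda^2$ in place of $\Lambda$. No flush is needed. This takes a time $t=O(\Lambda^{-2})$, and a waste particle misses its bin with probability at most $e^{-c\Lambda^2}$.

The total rescaled duration is $2s_0+\tau'+O(1/\Lambda)$, which is less than $\tau$.

\subsection{Error and work of the protocol}

Up to a probability $O(e^{-2\Lambda})$, a particle that is outside the windows at some flush stays in the waste and is then delivered correctly. A particle cannot pass from one bunch to another during a drag. The only remaining way for a particle of species $j$ to end outside $B_j$ is thus to visit all the windows of one bunch $\alpha=(Q,i)$ with $i\neq j$.

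By \eqref{eq:step}, this requires at step $k$ a noise displacement of at least $|\mu_j/\mu_i-1|\,|y_{\alpha k}|-2r_n$ in a fixed direction. The Gaussian tail bound and the Markov property bound its probability by $e^{-\Lambda I}+O(e^{-2\Lambda})$, where
\begin{equation}
I=\sum_{k=1}^n\frac{\bigl(|\mu_j/\mu_i-1|\,|y_{\alpha k}|-2r_n\bigr)_+^2}{4\mu_j\Delta s}.
\end{equation}
As $r\to0$ and then $n\to\infty$, $I$ tends to $\delta_{ij}^2A_\alpha$, which exceeds one by \eqref{eq:action}. We can therefore fix $n$ and $r$ so that $I>1$ for all bunches and all impurities. The error is then $o(\epsilon)$.

The potentials used for flushing and recycling are bounded by powers of $\Lambda$. They act only on particles that have left their windows, which is rare, so their work tends to zero. In a drag, the work is the force times the mean displacement. Per unit mass of the bunch, it equals $\Lambda|y_{\alpha k}|^2/(\mu_i\Delta s)+o(1)$. By the Cauchy--Schwarz inequality, the sum over $k$ is at most $\Lambda A_\alpha+o(1)$.

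For each $\Lambda$, Lemma~\ref{le:walls} turns these strokes into a protocol with error at most $\epsilon$ and arbitrarily little extra work. Since $s_0$, $\ell^2/s_0$ and the excess in \eqref{eq:action} are arbitrarily small,
\begin{equation}\label{eq:fixed-tau}
\limsup_{\Lambda\to\infty}\Lambda^{-1}\,W^*(e^{-\Lambda},\tau/\Lambda)\leq\omega(\tau).
\end{equation}

To obtain uniformity, it suffices to consider sequences along which $\Lambda\to\infty$ and $\Lambda t_{\fin}\to\tau\in[0,\infty]$. The function $W^*$ is non-increasing in both arguments. If $\tau>0$, apply \eqref{eq:fixed-tau} at some $\tau_0<\tau$ and let $\tau_0\to\tau$; the function $\omega$ is continuous on $(0,\infty]$. If $\tau=0$, replace $\Lambda$ by the larger value $\tau_0/t_{\fin}$. Then $\limsup t_{\fin}W^*\leq\tau_0\,\omega(\tau_0)$, which tends to $\sum_i\int\rho_i\dist(x,B_i)^2/\mu_i$ as $\tau_0\to0$. This completes the proof of Theorem~\ref{th:sort}.

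\section{Phases and average work}\label{sec:phases}

\subsection{Critical times}

Equation~\eqref{eq:main} assigns to each species a range $L_i=\sqrt{\mu_it_{\fin}\Lambda}/\delta_i$. Particles that start closer than $L_i$ to their bin pay only for identification. Those that start farther away pay only for transport. Let $d_i^-$ and $d_i^+$ be the least and the greatest distance from a point in the support of the initial state to $B_i$, and put
\begin{equation}
t^{(1)}=\min_i\frac{(\delta_id_i^-)^2}{\mu_i\Lambda},\qquad
t^{(2)}=\max_i\frac{(\delta_id_i^+)^2}{\mu_i\Lambda}.
\end{equation}
To leading order as $\epsilon\to0$, there are three phases.
\begin{enumerate}
\item For $t_{\fin}\leq t^{(1)}$, the work is the plain transport cost. One common potential does as well as $N$ potentials acting on one species each. This phase exists only if the initial state is at a positive distance from all the bins.
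\item For $t^{(1)}<t_{\fin}<t^{(2)}$, some particles take detours and the others go straight.
\item For $t_{\fin}\geq t^{(2)}$, the work is $\Lambda\sum_im_i/\delta_i^2$. It depends neither on the time nor on the geometry.
\end{enumerate}

\subsection{Properties of the mean work}

The price of identification is already large at moderate purity. For a spatially uniform initial state, Eq.~\eqref{eq:pair} with $p=1$ gives
\begin{equation}
W^*(\epsilon,t_{\fin})\geq(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}\,\sum_i\frac{m_i}{\delta_i^2}
\end{equation}
for all $\epsilon\leq1/2$ and all $t_{\fin}$. If successive mobilities are in the ratio $1.1$, then $\delta_i^{-2}=440$. An error of $10^{-3}$ then requires more than $3000\,k_BT$ per particle, however slow the process. The free energy of mixing is at most $k_BT\ln N$ per particle.

It is instructive to compare with a uniform force $F$ acting on a narrow initial band in free space. After a time $t$, species $i$ has mean $\mu_iFt$ and variance $2\mu_it$. Separating two bands with error $\epsilon$ needs $|\mu_i-\mu_j|Ft\simeq2\sqrt{\Lambda t}\,(\sqrt{\mu_i}+\sqrt{\mu_j})$. For close mobilities, the work $\mu_iF^2t$ is about $4\Lambda/\delta_{ij}^2$. In the third phase, the best device gains this factor of four over the uniform field, and no more.

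Only the nearest competitor of each species enters \eqref{eq:main}. At finite purity, in contrast, a mixture is not described by its pairs. Take $N=3$ and four equal cells. Let $\rho$ assign to them the four vectors of $\{1,2\}^3$ with an even number of entries equal to $2$, and $\rho'$ the four with an odd number. If any one species is deleted, the two states differ by a permutation of the cells, and Theorem~\ref{th:laws} gives $W_\infty=0$.

For the full mixture, let $g\geq0$ be a narrow smooth bump on the simplex, centred at $(2,1,1)/4$. The form \eqref{eq:matrix} is positive definite for $\phi_0$, so $\phi_0+\theta|a|_1\,g(a/|a|_1)$ belongs to $\calF$ for small $\theta>0$. Its increment is positive, and hence $W_\infty(\rho,\rho')>0$. Every pair of species can be transformed for free, but the three together cannot.

\section{Conclusions}\label{sec:conclusions}

When several species share one potential and differ only in mobility, the usual free energy has to be replaced by the family $\calF$. For regular states in dimension $d\geq2$, this family determines the optimal work in unlimited time. For sorting to high purity, a few of its members and the transport bound suffice, and they give the explicit law \eqref{eq:main} for every operating time.

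The protocols that approach these values use thin, high barriers and arbitrarily large stiffness of both signs. Under a constraint on the stiffness, such as that of Ref.~\cite{plata}, our lower bounds remain valid, but we do not claim that they can be attained. The optimum under such a constraint remains open. So does the exact work when both the time and the purity are finite.

\appendix

\section{Smooth barriers in place of walls}\label{app:walls}

We prove Lemma~\ref{le:walls}. By chaining and linearity, it is enough to treat one stroke and one species. Let $\Gamma$ be the union of the boundaries of the containers. For large $H$, put $h=H^{-2}$ and
\begin{equation}
V_H=U_H+H\chi_H .
\end{equation}
Here the $U_H$ are smooth, uniformly bounded and converge to $U$ almost everywhere. The smooth function $\chi_H\in[0,1]$ equals one within distance $h$ of $\Gamma$, and vanishes beyond distance $2h$. We apply $V_H$ for the duration $t$ of the stroke.

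The initial mass within $2h$ of $\Gamma$ is $O(h)$. It contributes $O(h)$ to the final state and $O(Hh)$ to the work, so we may discard it. For the remaining density $\rho_H$, the function $f_H=\rho_He^{V_H}$ has uniformly bounded initial data and solves
\begin{equation}
e^{-V_H}\partial_tf_H=\mu\nabla\cdot(e^{-V_H}\nabla f_H).
\end{equation}
Let $\mathcal{E}(f)=\int e^{-V_H}|\nabla f|^2$. The maximum principle, the energy identity and the decrease of $\mathcal E$ along the solution give
\begin{equation}
0\leq f_H\leq C,\qquad t\,\mathcal{E}(f_H(t))\leq\int_0^tdt'\,\mathcal{E}(f_H(t'))\leq C .
\end{equation}

Fix a container $O$. Along a subsequence, $f_H$ converges weakly in $L^2(0,t;H^1_{\rm loc}(O))$ to some $f\in L^2(0,t;H^1(O))$. By Rellich's theorem and the uniform bound, we may also assume that $f_H(t)$ converges in $L^2(O)$, to a limit $f^t$.

Let $q=\min\{1,\dist(x,\Gamma)/h\}$ in $O$ and $q=0$ elsewhere. Test the equation with $q\varphi$, where $\varphi$ is smooth on $\overline O\times[0,t]$. The term containing $\nabla q$ vanishes in the limit, since $\mathcal{E}(q)\leq CH^4e^{-H}$. By the Cauchy--Schwarz inequality, a thin collar of $\partial O$ contributes uniformly little to the other terms. We obtain
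\begin{equation}
\int_Oe^{-U}f^t\varphi(t)-\int_O\rho(0)\varphi(0)
=\int_0^t\!\!\int_Oe^{-U}\left(f\,\partial_t\varphi-\mu\nabla f\cdot\nabla\varphi\right).
\end{equation}
This is the weak form of the reflecting problem in $O$, whose solution is unique. Hence $\rho_H(t)$ converges in $L^1$ to the result of the stroke.

Finally, $\chi_H\rho_H(0)=0$ and $\chi_H\rho_H(t)\geq0$. The work is therefore at most $\int U_H[\rho_H(0)-\rho_H(t)]$, which converges to \eqref{eq:stroke}.

\section{Realisation of the moves}\label{app:moves}

We prove Lemma~\ref{le:moves}, using Lemma~\ref{le:walls} and chaining throughout.

\emph{Reshaping.} Suppose that a container holds densities $\rho_i=m_i\pi$, with a common bounded probability density $\pi$. We can change $\pi$ into any other bounded probability density $\pi'$, with work equal to the free energy difference. Indeed, a long stroke with $U=-\ln\pi_k$ takes the profile $\pi_{k-1}$ to $\pi_k$, with excess work $|m|_1\int\pi_{k-1}\ln(\pi_{k-1}/\pi_k)$. Let $\pi_{\rm u}$ be the uniform profile. Go in one stroke to $(1-\eta)\pi+\eta\pi_{\rm u}$, with excess $O(\eta)$. Then interpolate linearly to $(1-\eta)\pi'+\eta\pi_{\rm u}$ in $n$ strokes, with total excess $O(1/(n\eta))$. Let $n\to\infty$ and then $\eta\to0$.

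\emph{Storage.} Multiplying all densities by a common factor and dividing all volumes by it maps a sequence of moves to one of the same cost. We first compress the content of every cell by a large factor into a central cube. The work spent is returned at the end, when the final cubes are expanded to fill their cells. In between, all samples occupy tiny disjoint boxes.

A uniform sample is unchanged while its box is a container with $U=0$. For $d\geq2$, the complement of finitely many disjoint small closed boxes is connected, and it can serve as a container for the remaining sample. Reshaping thus allows us to move, divide and compress samples, and to unite samples of equal composition. This realises move 1. For move 2, place the two samples in boxes that share a face, and let them relax in the union with $U=0$.

\emph{Leakage.} Place the two samples in the outer thirds of a box, and take this box as a container. Let $U=K$ in the middle third and $U=0$ elsewhere. The problem is one-dimensional, and by scaling we may give each third unit length.

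Let $\lambda_K$ be the first non-zero eigenvalue of $-e^U\partial_x(e^{-U}\partial_x)$ with reflecting ends. A trial function equal to $\pm1$ on the outer thirds and linear in between gives $\lambda_K\leq Ce^{-K}$. Normalise the eigenfunction by $\int e^{-U}\psi_K^2=2$, so that $\int e^{-U}(\psi_K')^2\leq Ce^{-K}$. Then $\psi_K$ is uniformly bounded, and it is asymptotically constant on each outer third as $K\to\infty$. Normalisation and orthogonality to constants force the two constants to be $1$ and $-1$.

With a suitable sign of $\psi_K$, the initial value of $\rho_ie^U$ is therefore $a_i+\xi_i\psi_K+o(1)$ in $L^2(e^{-U})$. The evolution is a contraction in this space. At time $s/\lambda_K$ we thus have
\begin{equation}
\rho_ie^U=a_i+e^{-\mu_is}\xi_i\psi_K+o(1).
\end{equation}
The densities converge in $L^1$ to the result of move 3. The work \eqref{eq:stroke} is non-positive, since the middle third is initially empty.

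\section{The flushing potential}\label{app:flush}

We prove Lemma~\ref{le:flush}. Let $Z_0$ be a small ball concentric with $Z$. Take a smooth $g\geq0$ supported in $Z_0$, whose integral equals the volume of $O$. Solve
\begin{equation}
\Delta\Psi=g-1\ \text{ in }O,\qquad\partial_n\Psi=0\ \text{ on }\partial O .
\end{equation}
Up to a constant, $\Psi$ is the Newtonian potential of $g$, smoothly cut off inside $Z$, plus a function that stays bounded as $Z_0$ shrinks. For $d\geq2$, this potential tends to $-\infty$ uniformly on $Z_0$. We can therefore fix $Z_0$ and the constant so that $\Psi\leq0$ on $Z_0$ and $\Psi\geq1$ on $O\setminus Z$.

The function
\begin{equation}
S(x,t)=e^{-\mu_iMt}+\|g\|_\infty\left(1-e^{-\mu_iMt}\right)e^{-M\Psi(x)}
\end{equation}
equals one at $t=0$ and has no flux through $\partial O$. Moreover,
\begin{equation}
\partial_tS-\mu_i\nabla\cdot(\nabla S+MS\nabla\Psi)
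=\mu_iMe^{-\mu_iMt}\left(\|g\|_\infty e^{-M\Psi}-g\right)\geq0 .
\end{equation}
The comparison principle gives $\rho_i\leq\|\rho_i(0)\|_\infty S$, which implies \eqref{eq:flush}.

\begin{thebibliography}{99}

\bibitem{schmiedl} T. Schmiedl and U. Seifert, Phys. Rev. Lett. \textbf{98}, 108301 (2007).

\bibitem{martinez} I. A. Mart\'inez, A. Petrosyan, D. Gu\'ery-Odelin, E. Trizac, and S. Ciliberto, Nature Physics \textbf{12}, 843 (2016).

\bibitem{aurell1} E. Aurell, C. Mej\'ia-Monasterio, and P. Muratore-Ginanneschi, Phys. Rev. Lett. \textbf{106}, 250601 (2011).

\bibitem{aurell2} E. Aurell, K. Gaw\k{e}dzki, C. Mej\'ia-Monasterio, R. Mohayaee, and P. Muratore-Ginanneschi, J. Stat. Phys. \textbf{147}, 487 (2012).

\bibitem{plata} C. A. Plata, D. Gu\'ery-Odelin, E. Trizac, and A. Prados, Phys. Rev. E \textbf{99}, 012140 (2019); arXiv:1812.09557.

\bibitem{sajeesh} P. Sajeesh and A. K. Sen, Microfluidics and Nanofluidics \textbf{17}, 1 (2014).

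\bibitem{cohen} K. Cohen, \emph{The Theory of Isotope Separation} (McGraw-Hill, 1951).

\bibitem{onsager} L. Onsager, Phys. Rev. \textbf{55}, 1136 (1939).

\bibitem{garza} A. de la Garza, G. A. Garrett, and J. E. Murphy, Chem. Eng. Sci. \textbf{15}, 188 (1961).

\bibitem{sukin} I. Sukin, A. Tsirlin, and B. Andresen, Chem. Eng. Sci. \textbf{248}, 117250 (2022).

\bibitem{giddings} J. C. Giddings, Separation Science \textbf{4}, 181 (1969).

\bibitem{sandford} C. Sandford, D. Seeto, and A. Y. Grosberg, \emph{Active sorting of particles as an illustration of the Gibbs mixing paradox}, arXiv:1705.05537.

\bibitem{kolchinsky} A. Kolchinsky and D. H. Wolpert, Phys. Rev. X \textbf{11}, 041024 (2021).

\bibitem{feinberg} M. Feinberg and R. Lavine, Arch. Rational Mech. Anal. \textbf{82}, 203 (1983).

\bibitem{lieb} E. H. Lieb and J. Yngvason, Phys. Rep. \textbf{310}, 1 (1999).

\bibitem{brandao} F. Brand\~ao, M. Horodecki, N. Ng, J. Oppenheim, and S. Wehner, Proc. Natl. Acad. Sci. USA \textbf{112}, 3275 (2015).

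\bibitem{dechant} A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA \textbf{117}, 6430 (2020).

\bibitem{koyuk} T. Koyuk and U. Seifert, Phys. Rev. Lett. \textbf{125}, 260604 (2020).

\bibitem{wald} A. Wald, Ann. Math. Statist. \textbf{16}, 117 (1945).

\bibitem{yamamoto} H. Yamamoto and K. Itoh, IEEE Trans. Inf. Theory \textbf{25}, 729 (1979).

\bibitem{benamou} J.-D. Benamou and Y. Brenier, Numer. Math. \textbf{84}, 375 (2000).

\end{thebibliography}

\end{document}
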